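# Efficient Endogeneity Corrections in Binary Outcome Models with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the binary outcome model with a rank-based control function of Mayer and Wied (2024), we derive the semiparametric efficiency bound and construct an estimator that attains it. The link function may be unknown, and the distribution of the source of endogeneity may contain unknown parameters. The first stage can be fitted by any method with a sufficiently fast mean-square rate. With a known link, the asymptotic variance never exceeds that of the existing estimator, which we show to be inefficient under endogeneity and non-normal first-stage errors. If these errors have infinite Fisher information, even a nonparametric first-stage regression costs no asymptotic precision.

**Keywords:** Control function, rank-based transformation, semiparametric efficiency

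## 1 Introduction

Corrections for endogeneity that dispense with external instruments are now widely used. Many descend from the copula method of Park and Gupta (2012); see Yang et al. (2022) and Hu et al. (2025). For linear regressions, Tran and Tsionas (2022) propose a sieve likelihood version, and Breitung et al. (2024) develop the asymptotic theory of a control function version.

We build on Mayer and Wied (2024), henceforth MW, who treat binary outcomes in the manner of Rivers and Vuong (1988). They add the normal score of a first-stage residual to the index and maximise the resulting likelihood. Their main result, Proposition 3, establishes asymptotic normality. It requires a known link, a Gaussian source of endogeneity, and high-level expansions for the residual ranks and the first-stage estimator. They conjecture that root-$n$ asymptotic normality is possible with an estimated link, and they leave a parametric source distribution to future work. Efficiency is not addressed.

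This paper strengthens their result in three ways.

1. We prove root-$n$ asymptotic normality when the link and the parameters of the source distribution are unknown, separately or together.
2. We derive the semiparametric efficiency bound and attain it, for a known or unknown link and for a parametric or unrestricted first stage. In the setting of MW, we bound the gain over their estimator from below.
3. We replace the high-level expansions by a mean-square rate for the first stage. The first-stage error needs only a finite variance and a density of bounded variation.

Klein and Spady (1993) achieve efficiency with an unknown link when all regressors are observed and exogenous. Blundell and Powell (2004) and Rothe (2009) allow for endogeneity by using instruments. Dong (2010) and Escanciano et al. (2016) use a nonlinear first stage instead. General methods of debiased inference with generated variables are given by Escanciano and Pérez-Izquierdo (2023), Escanciano and Gazzei (2026), and Yang and Kimoto (2026). To our knowledge, this literature neither derives nor attains the bound for the present model.

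Several of our tools are borrowed. We use sample splitting (Bickel, 1982; Schick, 1986) and orthogonal moments (Chernozhukov et al., 2022), the latter already suggested for this problem class by Breitung et al. (2024). The correction for an estimated conditional rank is that of Hahn and Ridder (2019) and Escanciano and Gazzei (2026). Reaching efficiency through a growing set of moments follows Chamberlain (1987) and Newey (1988). Our penalty on first-stage sensitivity is related to Hirshberg and Wager (2021).

Section 2 presents the model, identification, and the estimator. Section 3 contains the asymptotic theory, and Section 4 concludes. All proofs are in Appendix A.

## 2 Model, Identification, and Estimator

We observe $n$ IID copies of $(Y,X)$, where $X=(Z^\top,D)^\top$, the vector $Z$ includes a constant, and
$$
Y=1\{\alpha^\top Z+\beta D+M(U;\rho)+E\ge0\},\qquad D=\pi(Z)+V,\qquad U=G(V). \tag{1}
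$$
The error $V$ has unknown cdf $G$ and is independent of $Z$. The error $E$ is independent of $X$, and the link $F$ is the cdf of $-E$. The control function $M$ is known up to the vector $\rho$.

MW analyse $M(u;\rho)=\rho\Phi^{-1}(u)$. As an extension, they suggest the two-piece normal family
$$
M(u;\rho)=\rho_1\begin{cases}(1+\rho_2)\Phi^{-1}\big(\frac{u}{1+\rho_2}\big),&u<(1+\rho_2)/2,\\[2pt] (1-\rho_2)\Phi^{-1}\big(\frac{u-\rho_2}{1-\rho_2}\big),&u\ge(1+\rho_2)/2.\end{cases} \tag{2}
$$

If $F$ is unknown, we normalise the intercept to zero and one slope to one. Let $\theta\in\Theta$ collect the free entries of $(\alpha,\beta,\rho)$, with true value $\theta_0$. Set
$$
T_\theta=\alpha^\top Z+\beta D+M(U;\rho),\quad T=T_{\theta_0},\quad W=\partial_\theta T_\theta|_{\theta_0},\quad M_u=\partial_uM(U;\rho_0).
$$
These are functions of $X$, and $\mathsf E[Y\mid X]=F(T)$. Write $\lambda(u)=u(1-u)$ and $\|F\|_s=\max_{1\le j\le s}\|F^{(j)}\|_\infty$.

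**Assumption 1.**

(i) $\Theta$ is compact and convex, $\theta_0$ is interior, and $\mathsf E\|Z\|^2<\infty$. Moreover, $\pi\in\Pi$, where $\Pi$ is either $L^2(P_Z)$ or a known finite-dimensional subspace containing the constants.

(ii) $V$ has mean zero, finite variance, and a density $g$ of bounded variation.

(iii) For an integer $s\ge2$, $F\in C^s$, $\|F\|_s<\infty$, and $f=F'>0$.

(iv) Uniformly over $\Theta$, $|\partial_uM|\le C\lambda(u)^{-1}$ and $\|\partial_\rho M\|\le C\lambda(u)^{-1/4}$. For each $\epsilon>0$, the gradient of $M$ in $(u,\rho)$ is Lipschitz with constant $C\epsilon^{-2}$ on $\{\lambda(u)\ge\epsilon\}$.

Every bounded unimodal density has bounded variation, so uniform and exponential errors are allowed. Part (iii) holds for probit and logit links with any $s$. Part (iv) holds for $\rho\Phi^{-1}$, and for (2) if $|\rho_2|$ is bounded away from one.

**Assumption 2.** If $F$ is known, $T_\theta=T$ a.s. implies $\theta=\theta_0$, and $\mu^\top W=0$ a.s. implies $\mu=0$. If $F$ is unknown, $T$ has a Lebesgue density, $T_\theta$ is a.s. a function of $T$ only for $\theta=\theta_0$, and $\mu^\top W$ is a.s. a function of $T$ only for $\mu=0$.

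Both sources of identification in MW remain available when the link is unknown. Write $T=T_1(Z)+T_2(V)$ with $T_2(v)=\beta_0v+M(G(v);\rho_0)$. Let $\mathcal V=\{v:0<G(v)<1\}$, let $\mathcal R$ be the interior of $T_2(\mathcal V)$, and let $\mathcal S$ be the support of $T_1(Z)$.

**Proposition 1.** *Let Assumption 1 hold and let $\mathsf E[ZZ^\top]$ be nonsingular. Suppose that either*

*(a) $M=\rho\Phi^{-1}$, and $V$ is non-normal or $\pi(Z)$ is not a.s. linear in $Z$; or*

*(b) $M$ is given by (2), the true $\rho_1$ is nonzero, and $\pi(Z)$ is not a.s. linear in $Z$.*

*Then Assumption 2 holds for a known link. It holds for an unknown link if, in addition, $T$ has a density, $g>0$ a.e. on $\mathcal V$, $\mathcal S$ has an accumulation point, and $\mathcal S+\mathcal R$ is a nonempty interval.*

For example, the conditions on $T$, $\mathcal S$ and $\mathcal R$ hold if $T_1(Z)$ has a density with interval support and $T_2$ is not constant.

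**Assumption 3.** The first-stage estimator $\hat\pi$ in Step 1 below belongs to $\Pi$ and satisfies $\|\hat\pi-\pi\|_{L^2(P_Z)}=O_p(n^{-\nu})$ for a given $\nu\in(\nu_0,2/5)$. Here $\nu_0=1/4$ for a known link and $\nu_0=s/(4s-2)$ for an unknown link.

The upper limit on $\nu$ is no restriction, since a faster rate implies a slower one. If every derivative of $F$ is bounded, any exponent above $1/4$ suffices in both cases.

We now define the estimator. Put $r=n^{-\nu}$, and take integers $L\to\infty$ with $\log L=o(\log n)$. Fix functions $a_j(x)$ and $b_j(z)$, bounded by one, whose spans are dense in $L^2(P_X)$ and $L^2(P_Z)$. Fix also $c_j\in C_c^2(\mathbb R)$ with $|c_j|,|c_j'|,|c_j''|\le1$, whose span is dense in $C_c^1(\mathbb R)$ under the norm $\|c\|_\infty+\|c'\|_\infty$. Rescaled cubic B-splines on all dyadic grids, and their tensor products, qualify for every data distribution.

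Split the sample into an evaluation half and a training half, and split the latter into three equal subsamples.

**Step 1 (ranks).** Compute $\hat\pi$ on the first subsample and set $\hat V=D-\hat\pi(Z)$. Let $\hat g$ be the histogram of $\hat V$ on the second subsample, with bin width $r$. Let $\hat G$ be its cdf and set $\hat U=\hat G(\hat V)$. Write $\hat T_\theta$ for $T_\theta$ with $\hat U$ in place of $U$.

**Step 2 (pilot).** Set $\hat\omega=\lambda(\hat U)^2\exp(-\|X\|)$. On the third subsample, choose $(\tilde\theta,\hat F)$ to minimise, up to an error $r^2$,
$$
\frac6n\sum_i\hat\omega_i\{Y_i-F_1(\hat T_{\theta,i})\}^2+r^2\|F_1\|_s^2 .
$$
Here $\theta\in\Theta$, and $F_1$ ranges over nondecreasing $C^s$ functions with values in $[0,1]$ and $\|F_1\|_s\le L$. For a known link, fix $F_1=F$. Let $\hat f=\hat F'$, and let $\hat T,\hat W,\hat M_u$ be $T,W,M_u$ evaluated at $(\tilde\theta,\hat U)$. Their values where $\hat U\in\{0,1\}$ are immaterial.

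Let $Q$ be the empirical law of $Z$ in the evaluation half. Under the *fitted law* $\hat P$, the variables $Z\sim Q$ and $\hat V\sim\hat g$ are independent, and $Y$ given $X$ is Bernoulli with mean $\hat F(\hat T)$. We use the same symbol for a law and its expectation operator.

**Step 3 (instruments).** Put $\tau_0=1\{\hat\omega\ge1/L\}$. For a known link, set $\tau=\tau_0$ and $\hat A_j=\tau a_j$.

For an unknown link, put $h=r^{1/s}$ and call the intervals $[jh,(j+1)h)$ *blocks*. Divide each block into $2s$ equal *parts*. Retain a block if each of its parts $S$ satisfies
$$
h/L\le\hat P(\tau_0=1,\hat T\in S)\le hL .
$$
Let $\tau=\tau_0\,1\{\hat T\text{ lies in a retained block}\}$. Divide each block also into $\lceil h/(Lr)\rceil$ equal *cells*, and set
$$
\hat A_j=\tau\{a_j-\hat P[a_j\mid\tau_0=1,\text{ cell containing }\hat T]\},\qquad 0/0:=0 .
$$

**Step 4 (update).** Let $\hat\Psi$ stack the following moments for $j,l\le L$:
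$$
\hat\Psi_j=\hat A_j\{Y-\hat F(\hat T)\}-\hat K_j(X),\qquad
\hat\Psi_{jl}=\{b_j(Z)-Qb_j\}\{c_l(\hat V)-\hat Pc_l(\hat V)\},
$$
where
$$
\hat K_j(z,d)=\hat P\big[\hat A_j\hat f(\hat T)\hat M_u\,(1\{d\le D\}-\hat U)\mid Z=z\big].
$$
The matrix $\hat\Gamma$ has rows $\hat\Gamma_j=\hat P[\hat A_j\hat f(\hat T)\hat W^\top]$ and $\hat\Gamma_{jl}=0$. Define the symmetric matrix $\hat\Omega$ by
$$
\zeta^\top\hat\Omega\zeta=\hat P[(\zeta^\top\hat\Psi)^2]+\frac{Q[(\hat\Pi\hat S_\zeta)^2]}{Lr^2}+\frac{\|\zeta\|^2}{L},\qquad
\hat S_\zeta=\sum_{j,l}\zeta_{jl}(b_j-Qb_j)\,\hat Pc_l'(\hat V). \tag{3}
$$
Here $\hat\Pi$ is the $L^2(Q)$ projection on $\Pi$, which is the identity if $\Pi$ is unrestricted. With $\mathbb P_n$ denoting the average over the evaluation half, set
$$
\hat\Sigma=(\hat\Gamma^\top\hat\Omega^{-1}\hat\Gamma)^{-1},\qquad
\hat\theta=\tilde\theta+\hat\Sigma\hat\Gamma^\top\hat\Omega^{-1}\mathbb P_n\hat\Psi ,
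$$
using a generalised inverse if necessary. Finally, exchange the halves. Let $\theta_n$ and $\Sigma_n$ be the averages of the two versions of $\hat\theta$ and $\hat\Sigma$.

Centring within cells removes the first-order effect of estimating the link, and $\hat K_j$ removes that of estimating the ranks. The moments $\hat\Psi_{jl}$ exploit the independence of $Z$ and $V$. The second term in (3) suppresses combinations of them that are sensitive to $\hat\pi$.

## 3 Asymptotic Theory and Inference

### 3.1 Consistency

The pilot inherits the first-stage rate. Below, $P$ integrates over a new observation with all estimates held fixed.

**Proposition 2.** *Under Assumptions 1–3,*
$$
\|\tilde\theta-\theta_0\|=O_p(r),\qquad\|\hat F\|_s=O_p(1),\qquad P[\hat\omega\{\hat F(\hat T)-F(T)\}^2]=O_p(r^2).
$$

### 3.2 Limiting distribution

Let $I=\int g'^2/g$ be the Fisher information for location, with $I=\infty$ if $g$ has no absolutely continuous version. If $I<\infty$, put $\ell=-g'/g$. The space of first-stage scores is
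$$
\mathcal T=\{\sigma_0(V)+q(Z)\ell(V):\ \sigma_0\in L^2(G),\ q\in\Pi,\ \mathsf E\sigma_0=\mathsf Eq=0\},
$$
where the term $q\ell$ is omitted if $I=\infty$. Define
$$
\psi=\frac{\{Y-F(T)\}f(T)}{\lambda(F(T))},\qquad w=\frac{f(T)^2}{\lambda(F(T))},\qquad \mathcal I\sigma(z,d)=\mathsf E[\sigma(X)1\{D\le d\}\mid Z=z].
$$
A first-stage score $\sigma$ moves the rank by $\mathcal I\sigma$ and thus also affects the outcome equation, as happens for unknown margins in copula models (Chen et al., 2006). The space of nuisance scores is
$$
\mathcal H=\{\sigma+\psi(M_u\mathcal I\sigma+\chi(T)):\ \sigma\in\mathcal T,\ \mathsf E[w\chi(T)^2]<\infty\},
$$
with $\chi=0$ for a known link. Let $\xi_*$ be the residual from projecting $\psi W$ on $\mathcal H$, and put $J=\mathsf E[\xi_*\xi_*^\top]$.

**Proposition 3.** *Under Assumptions 1 and 2, $J$ is positive definite and*
$$
\mu^\top J\mu=\min_{\sigma\in\mathcal T,\ \chi}\Big\{\mathsf E[\sigma^2]+\mathsf E\big[w\{\mu^\top W-M_u\mathcal I\sigma-\chi(T)\}^2\big]\Big\}. \tag{4}
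$$
*In the model given by (1) and Assumption 1, the limit law of every regular estimator of $\theta_0$ is the convolution of $\mathcal N(0,J^{-1})$ with some distribution.*

Our main result is that this bound is attained.

**Proposition 4.** *Under Assumptions 1–3, with a known or an unknown link,*
$$
\sqrt n(\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}\xi_*(Y_i,X_i)+o_p(1)\to_d\mathcal N(0,J^{-1}),\qquad\Sigma_n\to_pJ^{-1}.
$$
*In particular, $\theta_n$ is regular and semiparametrically efficient.*

**Remark 1.** If $I=\infty$, then $J$ does not depend on $\Pi$. With a nonparametric first stage, $\theta_n$ then attains the bound that applies when $\pi$ is known up to an additive constant. Stone (1975) found a related effect of infinite information in the location model. The estimator does not require knowing whether $I$ is finite.

### 3.3 Inference

By Proposition 4, Wald statistics based on $\Sigma_n$ have their usual chi-squared limits under endogeneity, so no bootstrap is needed. Under the conditions of Proposition 1(b), a $t$-test of $\rho_2=0$ tests normality of the source of endogeneity within the family (2), even if the link is unknown. Smooth functions of $\theta_0$, such as the probit average structural function, are estimated efficiently by substitution.

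### 3.4 Comparison with the two-step likelihood estimator

Let $F$ be known and $M=\rho\Phi^{-1}$. Put $\kappa=g(V)/\phi(\Phi^{-1}(U))$. MW compute their limit for two first stages: least squares, for which we take $\Pi=\operatorname{span}(Z)$, and kernel regression, for which we take $\Pi=L^2(P_Z)$. In our notation, their asymptotic variance is
$$
\Sigma_{\rm MW}=\Omega_1^{-1}\{\Omega_1+\rho_0^2(\Omega_2+\Omega_3)\}\Omega_1^{-1},
$$
where $\Omega_1=\mathsf E[wWW^\top]$, $\Omega_2=\mathsf{var}[k_0(U)]$ and $\Omega_3=\mathsf{var}[V]\,\mathsf E[q_0q_0^\top]$. Here $q_0$ is the projection of $\mathsf E[wW\kappa\mid Z]-\mathsf E[wW\kappa]$ on $\Pi$, and
$$
k_0(u)=\int_0^1\frac{\mathsf E[wW\mid U=u']}{\phi(\Phi^{-1}(u'))}(1\{u\le u'\}-u')\,\mathsf du' .
$$

**Proposition 5.** *In this setting, let Assumptions 1 and 2 hold, and let $\mathsf E[w\|W\|\kappa\mid Z]$ be square integrable, so that $\Omega_3$ is defined. Then, with $1/\infty=0$,*
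$$
\Sigma_{\rm MW}-J^{-1}\ \succeq\ \rho_0^2\Big(1-\frac1{I\,\mathsf{var}[V]}\Big)\Omega_1^{-1}\Omega_3\Omega_1^{-1}\ \succeq\ 0 .
$$
*The middle matrix is nonzero whenever $\rho_0\ne0$, $V$ is non-normal, and $Z$ has a nonconstant entry.*

With a linear first stage, identification requires a non-normal $V$. The two-step estimator is therefore inefficient in every such design with endogeneity and a nonconstant exogenous regressor.

**Remark 2.** The simulations of MW use Gamma errors with shape two. For these errors, $\kappa^2\asymp1/\{U\log(1/U)\}$ as $U\to0$, so $\kappa$ lacks the square integrability required by their Assumption 4. Our results cover this case. Since $I=\infty$, the gain is at least the entire contribution of $\Omega_3$.

## 4 Summary and Outlook

The rank-based endogeneity correction for binary outcomes admits efficient root-$n$ inference without knowledge of the link, and with a parametric distribution for the source of endogeneity.

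Our results concern a new estimator. We do not analyse the particular kernel likelihood estimator sketched by MW, and our primitive assumptions are not formally nested with their high-level ones. An additive or partially linear first-stage estimator can be used with $\Pi=L^2(P_Z)$, but efficiency is then relative to the unrestricted model. The limits hold at a fixed distribution. Finite-sample tuning and inference near the unidentified linear Gaussian case remain open.

## A Proofs

Throughout, $C$ is a generic constant, and $\tilde O_p(x)$ means $O_p(L^Cx)$. We treat one of the two sample splits. Let $\mathcal F_n$ be generated by the training half and the evaluation values of $Z$. All fitted functions and matrices are $\mathcal F_n$-measurable.

Let $\bar P$ be the law under which $Z\sim Q$ and $(D,Y)$ has its true conditional law given $Z$. By Markov's inequality, stochastic orders of $P$-integrals of nonnegative functions that depend only on the training half carry over to $\bar P$. We say that $\xi_n\to\xi$ *in measure* if $\bar P[|\xi_n-\xi|\wedge1]=o_p(1)$.

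We use three elementary facts. First, for $u\in(0,1)$ and $u'\in[0,1]$,
$$
1\wedge|M(u';\rho)-M(u;\rho)|\le C|u'-u|/\lambda(u). \tag{A.1}
$$
This follows from the mean value theorem if $|u'-u|\le\lambda(u)/2$, and it is trivial otherwise.

Second, $0\le F(x+y)\le F(x)+yf(x)+y^2\|f'\|_\infty/2$ for all $y$, so $f^2\le2\|f'\|_\infty F$. The same holds for $1-F$. Hence $w$ is bounded, and $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz.

Third, Hardy's inequality states that $\int_0^1(u^{-1}\int_0^u|\sigma|)^2\mathsf du\le4\int_0^1\sigma^2$. Applying it at both ends of the rank scale gives
$$
\|M_u\mathcal I\sigma\|_{L^2(P)}\le C\|\sigma\|_{L^2(P)}\quad\text{whenever }\mathsf E[\sigma\mid Z]=0. \tag{A.2}
$$

**Proof of Proposition 1.** If a sum of a function of $Z$ and a function of $V$ is constant, both summands are constant. In case (a), the entries of $(Z,D,\Phi^{-1}(U))$ are therefore linearly independent.

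In case (b), if $\gamma^\top X+M_1(U)$ is constant, then all slopes in $\gamma$ vanish and $M_1$ is constant. Moreover, $M(u;\rho)/\Phi^{-1}(u)$ tends to $\rho_1(1+\rho_2)$ as $u\to0$ and to $\rho_1(1-\rho_2)$ as $u\to1$. The $\rho$-derivatives of this ratio tend to those of the limits. The pair of limits determines $\rho$ and has a nonsingular Jacobian where $\rho_1\neq0$. This proves the claim for a known link.

For an unknown link, suppose that $\chi(T)=R_1(Z)+R_2(V)$ a.s., with $\chi$ Borel and $R_2$ continuous on $\mathcal V$. This is a Pexider-type equation, and we show that $\chi(T)$ is a.s. affine in $T$.

For $z$ in a set $\mathcal Z$ of probability one, $T_1(z)\in\mathcal S$ and the identity holds for Lebesgue-a.e. $v\in\mathcal V$. The function $T_2$ is locally Lipschitz, so it maps null sets to null sets. Thus, for $z,z'\in\mathcal Z$, the function $\chi(T_1(z)+\cdot)$ is locally essentially bounded on $\mathcal R$ and differs a.e. from $\chi(T_1(z')+\cdot)$ by a constant. Its distributional derivative $\Lambda$ on $\mathcal R$ therefore does not depend on $z$.

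It follows that $\Lambda$ agrees with its translate by $T_1(z)-T_1(z')$ on their common domain. Since $T_1(\mathcal Z)$ is dense in $\mathcal S$, these translations can be nonzero and arbitrarily small. Difference quotients give $\Lambda'=0$, so $\Lambda$ is a constant $t$. Hence $\chi'=t$ on the open interval $T_1(\mathcal Z)+\mathcal R=\mathcal S+\mathcal R$. As $T$ has a density and lies in the closure of this interval, $\chi(T)-tT$ is a.s. constant.

Now apply this to $T_\theta$ and to $\mu^\top W$. The normalised slope forces $t=1$ in the first case and $t=0$ in the second. The first two paragraphs then give $\theta=\theta_0$ and $\mu=0$. $\square$

Put $\delta=\hat\pi-\pi$, $\Delta=r+|\delta|$ and $r_1=r+(nr)^{-1/2}$. Then $P\Delta^2$ and $Q\Delta^2$ are $O_p(r^2)$. Let $p$ and $\hat p$ be the true and fitted densities of $D$ given $Z$.

**Lemma A.1.** *We have $\|\hat G-G\|_\infty=O_p(r)$ and $\|\hat g-g\|_{L^1}=O_p(r_1)$. Consequently, uniformly in $(z,d)$,*
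$$
|\hat U-U|\le O_p(1)\Delta(z),\qquad\|\hat p(\cdot\mid z)-p(\cdot\mid z)\|_{L^1}\le O_p(1)\{\Delta(z)+r_1\}. \tag{A.3}
$$
*The laws of $X$ under $\hat P$ and $\bar P$ are at total variation distance $O_p(r_1)$.*

**Proof.** Bounded variation implies that $g$ is bounded and that $\|g(\cdot+t)-g\|_{L^1}\le C|t|$. Given $\hat\pi$, the residuals have density $v\mapsto Pg(v+\delta(Z))$, which is within $O_p(r)$ of $g$ in $L^1$. Averaging over bins is an $L^1$ contraction and moves $g$ by at most $Cr$. Thus the conditional mean of $\hat g$ is within $O_p(r)$ of $g$.

Let $p_j$ be the bin probabilities. The conditional expected $L^1$ distance of $\hat g$ from its mean is at most
$$
\frac C{\sqrt n}\sum_j\sqrt{p_j}\le\frac C{\sqrt n}\Big\{\sum_jp_j(1+j^2r^2)\Big\}^{1/2}\Big\{\sum_j\frac1{1+j^2r^2}\Big\}^{1/2}=O_p((nr)^{-1/2}).
$$
The centred $\hat G$ interpolates a centred empirical cdf and is uniformly $O_p(n^{-1/2})$. The remaining claims follow from the triangle inequality. $\square$

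**Proof of Proposition 2.** *Prediction error.* Condition on the first two subsamples. Define
$$
m_{\theta,F_1}=\hat\omega[\{Y-F_1(\hat T_\theta)\}^2-\{Y-F(T)\}^2].
$$
Then $Pm=P[\hat\omega\{F_1(\hat T_\theta)-F(T)\}^2]$, $|m|\le1$ and $Pm^2\le4Pm$. By (A.1) and (A.3), $Pm_{\theta_0,F}=O_p(r^2)$.

Assumption 1(iv) gives $\hat\omega\|\partial_\theta\hat T_\theta\|\le C$ and $\hat\omega\le C\exp(-|\hat T_\theta|/C)$. To cover the class of $m$ to uniform accuracy $\epsilon$, it thus suffices to cover $\Theta$ to accuracy $\epsilon/(CL)$ and the links on an interval of length $C\log(3/\epsilon)$. The unit ball of $C^2[0,1]$ has uniform entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The entropy of our class is therefore at most $CL\epsilon^{-1/2}\log(3/\epsilon)$.

Lemma 3.4.2 of the same book bounds the expected supremum of the centred sample mean, over a uniformly bounded class of $L^2$ radius $O(\epsilon)$, by $Cn^{-1/2}H\{1+H/(\sqrt n\epsilon^2)\}$. Here $H$ is the bracketing entropy integral. For the subclass $\{Pm\le\epsilon^2\}$ with $r\le\epsilon\le2$, we have $H\le CL^{1/2}\epsilon^{3/4}\log n$. Because $\nu<2/5$,
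$$
H/(\sqrt n\epsilon^2)\le o(1)(r/\epsilon)^{5/4}.
$$
Summing over $\epsilon=2^jr$ shows that the sample mean of $m$ equals $Pm+o_p(1)(Pm+r^2)$, uniformly over the class. Comparing $(\tilde\theta,\hat F)$ with $(\theta_0,F)$ gives $Pm_{\tilde\theta,\hat F}+r^2\|\hat F\|_s^2=O_p(r^2)$. This proves the last two claims.

*Parameter error.* Put $\omega=\lambda(U)^2\exp(-\|X\|)$ and $R_0(\theta,F_1)=P[\omega\{F_1(T_\theta)-F(T)\}^2]$. Since $|\sqrt\omega-\sqrt{\hat\omega}|\le|U-\hat U|$, (A.1) and (A.3) yield $R_0(\tilde\theta,\hat F)=O_p(r^2)$. It remains to show that, for each fixed $K$, the ratio $R_0(\theta,F_1)/\|\theta-\theta_0\|^2$ is bounded away from zero over $\theta\ne\theta_0$ and candidate links with $\|F_1\|_s\le K$.

Suppose that it tends to zero along $(\theta_j,F_j)$, and put $\epsilon_j=\|\theta_j-\theta_0\|$. By compactness and the Arzelà–Ascoli theorem, we may assume that $\theta_j\to\theta_*$, that $(\theta_j-\theta_0)/\epsilon_j\to\mu\neq0$, and that $F_j\to F_*$ in $C^1$ on compact sets. Then $F_*(T_{\theta_*})=F(T)$ a.s.

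For a known link, this gives $\theta_*=\theta_0$. For an unknown link, the monotone $F_*$ takes only countably many values more than once, and $F(T)$ avoids these a.s. Hence $T_{\theta_*}$ is a function of $T$, and again $\theta_*=\theta_0$. Then $F_*=F$ on the support of $T$, which has no isolated points. In both cases, $F_*'(T)=f(T)$ a.s.

By bounded convergence, $\sqrt\omega\{F_j(T_{\theta_j})-F_j(T)\}/\epsilon_j\to\sqrt\omega f(T)\mu^\top W$ in $L^2$. Since $R_0(\theta_j,F_j)=o(\epsilon_j^2)$, the sequence $\sqrt\omega\{F(T)-F_j(T)\}/\epsilon_j$ has the same limit. An a.s. convergent subsequence shows that $\mu^\top W$ is a function of $T$, and that it is zero for a known link. This contradicts Assumption 2. $\square$

**Proof of Proposition 3.** The component $\sigma$ of an element of $\mathcal H$ is its conditional mean given $X$. Since $\mathcal T$ is closed, (A.2) shows that $\mathcal H$ is closed. Formula (4) follows from $\mathsf E[\psi\mid X]=0$ and $\mathsf E[\psi^2\mid X]=w$. A zero minimum requires $\sigma=0$ and $\mu^\top W=\chi(T)$, and hence $\mu=0$.

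Consider the paths
$$
\theta_t=\theta_0+t\dot\theta,\quad F_t(x)=F(x+t\chi(x)),\quad g_t=g(1+t\sigma_0),\quad\pi_t=\pi+tq. \tag{A.4}
$$
Here $\chi\in C_c^\infty$, $\sigma_0=c-\mathsf Ec(V)$ with $c\in C_c^1$, and $q\in\Pi$ is centred. We take $\chi=0$ for a known link and $q=0$ if $I=\infty$. Moving the mean of $g_t$ into $\pi_t$ does not change the law of the data, so these paths lie in the model for small $t$. We show that they are differentiable in quadratic mean with score
$$
\xi=\sigma+\psi\{\dot\theta^\top W+M_u\mathcal I\sigma+\chi(T)\},\qquad\sigma=\sigma_0+q\ell. \tag{A.5}
$$

Fix $z$ and put $y_t=(\sqrt{p_t}-\sqrt p)/t$. If $I<\infty$, then $\sqrt g$ has the $L^2$ derivative $-\ell\sqrt g/2$. In all cases, therefore, $y_t\to\sigma\sqrt p/2$ in $L^2(\mathbb R)$, and $\|y_t\|_{L^2}\le C(1+|q(z)|)$. With $N_t(d)=\int_{-\infty}^dy_t^2$,
$$
U_t-U=2t\int_{-\infty}^dy_t\sqrt p+t^2N_t(d).
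$$
Thus $(U_t-U)/t\to\mathcal I\sigma$ pointwise, and
$$
\frac1{|t|}\Big(1\wedge\frac{|U_t-U|}U\Big)\le\frac2U\int_{-\infty}^d|y_t|\sqrt p+\Big(\frac1{|t|}\wedge\frac{|t|N_t(d)}U\Big).
$$
The first term converges in $L^2(p)$ by Hardy's inequality. For the second, note that $\int_0^1(t^{-2}\wedge t^2N^2u^{-2})\,\mathsf du\le2N$ for any constant $N\ge0$. Its squared norm is thus at most $2N_t(\infty)$. It is also at most $2N_t(d_\epsilon)+t^2N_t(\infty)^2/\epsilon$, where $d_\epsilon$ is the $\epsilon$-quantile of $p$. Letting $t\to0$ and then $\epsilon\to0$ shows that the norm tends to zero. The same reasoning applies with $1-U$ in the denominator.

By (A.1) and Assumption 1(iv), the difference quotients of $\sqrt{F_t(T_t)}$ and $\sqrt{1-F_t(T_t)}$, where $T_t$ is the index along the path, are bounded by
$$
C\big\{1+\|X\|+\lambda(U)^{-1/4}+|t|^{-1}\big(1\wedge|U_t-U|/\lambda(U)\big)\big\}.
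$$
They are therefore uniformly square integrable along any sequence $t\to0$, and they converge in $L^2(p)$ to their pointwise limits. As both square roots are bounded, the product rule gives (A.5) for fixed $z$. All norms involved are at most $C(1+\|z\|+|\pi(z)|+|q(z)|)$, so we may integrate over $z$ by dominated convergence.

By (A.2), the scores (A.5) form a dense linear subspace of $\mathcal H+\operatorname{span}(\psi W)$. The entries of $\varphi:=J^{-1}\xi_*$ lie in the latter space, and $\mathsf E[\varphi\xi]=\dot\theta$. Also $\mathsf E[\varphi\mid Z]=0$, so $\varphi$ is orthogonal to all scores for the law of $Z$. Thus $\varphi$ is the efficient influence function, and the last claim is the convolution theorem (van der Vaart, 1998, Theorem 25.20). $\square$

The proof of Proposition 4 uses four further lemmas. Put $e=\hat F-F$, and let $e_1(t)$ be the supremum of $|e'|$ over the block containing $t$. Both vanish for a known link. On $\{\tau_0=1\}$ we have $\|X\|\le\log L$ and $\lambda(\hat U)\ge L^{-1/2}$. In particular, $\sup\|\hat\Psi\|=\tilde O_p(1)$.

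**Lemma A.2.** *For an unknown link, $\sup\tau|e(\hat T)|=\tilde O_p(rh^{-1/2})$ and $\hat P[\tau e_1(\hat T)^2]=\tilde O_p(r^2/h^2)$.*

**Proof.** By (A.1), (A.3) and Proposition 2, $\tau_0|F(\hat T)-F(T)|\le\tilde O_p(1)\Delta$. For a block $B$, put $\epsilon_B^2=\bar P[\tau_0e(\hat T)^21\{\hat T\in B\}]$. Since $\tau_0\le L\hat\omega$, Proposition 2 gives $\sum_B\epsilon_B^2=\tilde O_p(r^2)$.

We have $r_1=o(h/L)$. Hence, with probability tending to one, every part $S$ of every retained block satisfies $\bar P(\tau_0=1,\hat T\in S)\ge h/(2L)$. Each of the $s$ odd-numbered parts of a retained $B$ then contains a point at which $e^2\le2L\epsilon_B^2/h$. These points are at least $h/(2s)$ apart. Interpolate $e$ at them by a polynomial of degree $s-1$. Lagrange's formula bounds this polynomial, and Rolle's theorem bounds the remainder, which gives
$$
\sup_B|e|+h\sup_B|e'|\le C\{(L/h)^{1/2}\epsilon_B+h^s\|e^{(s)}\|_\infty\}.
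$$
Both claims follow because $h^s=r$, $\|e^{(s)}\|_\infty=O_p(1)$ and $\hat P(\tau=1,\hat T\in B)\le2sLh$. $\square$

**Lemma A.3.** *Uniformly in $\zeta$,*
$$
\big|\zeta^\top\{\bar P\hat\Psi-\hat\Gamma(\theta_0-\tilde\theta)\}\big|\le o_p(n^{-1/2})\,(\zeta^\top\hat\Omega\zeta)^{1/2}.
$$
*With the fitted objects unchanged, the same bound holds when $(\bar P,\theta_0)$ is replaced by $(\bar P_t,\theta_t)$ for a fixed path (A.4) at $t=n^{-1/2}$.*

**Proof.** Put $R=\hat W^\top(\theta_0-\tilde\theta)+\hat M_u(U-\hat U)$. On $\{\tau=1\}$,
$$
|R|\le\tilde O_p(1)\Delta,\qquad|F(T)-F(\hat T)-f(\hat T)R|\le\tilde O_p(1)\Delta^2 .
$$
The second bound is Taylor's theorem when $|U-\hat U|\le\lambda(\hat U)/2$. Otherwise, $1\le\tilde O_p(1)\Delta$ by (A.3), and it follows from the first bound.

By Fubini's theorem, $\bar P\hat K_j=\hat P[\hat A_j\hat f(\hat T)\hat M_u(U-\hat U)]$. Evaluating $f$, $e$ and $e'$ at $\hat T$, we obtain
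$$
\bar P\hat\Psi_j-\hat\Gamma_j(\theta_0-\tilde\theta)=(\bar P-\hat P)[\hat A_jfR]-(\bar P-\hat P)[\hat A_je]-\hat P[\hat A_je'R]-\hat P[\hat A_je]+\tilde O_p(r^2).
$$
Since $|\hat A_j|\le2\tau$, the following bounds are uniform in $j$.

- The first term is $\tilde O_p(1)\,Q[\Delta(\Delta+r_1)]=\tilde O_p(rr_1)$ by (A.3).
- The second is $\tilde O_p(rr_1h^{-1/2})$ by Lemmas A.1 and A.2.
- The third is $\tilde O_p(r^2/h)$ by Lemma A.2 and Cauchy–Schwarz.
- The fourth is $\tilde O_p(r^2/h)$, because $\hat A_j$ has $\hat P$-mean zero on each cell and $e$ varies by at most $Lr\,e_1$ on a cell.

For a known link, only the first term is present, and $rr_1=r^2+n^{-1/2}r^{1/2}$. For an unknown link, $r^2/h=n^{-\nu(2-1/s)}$ and $rr_1h^{-1/2}=r^2h^{-1/2}+n^{-1/2}(r/h)^{1/2}$. By Assumption 3, the total is $O_p(n^{-1/2-\epsilon})$ for some $\epsilon>0$.

For the product moments, we have $\hat V=V-\delta(Z)$ and
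$$
|\mathsf Ec_l(V-x)-\mathsf Ec_l(V)+x\mathsf Ec_l'(V)|\le x^2,\qquad|\hat Pc_l'(\hat V)-\mathsf Ec_l'(V)|\le\|\hat g-g\|_{L^1}.
$$
As $b_j-Qb_j$ has $Q$-mean zero,
$$
\sum_{j,l}\zeta_{jl}\bar P\hat\Psi_{jl}=-Q[\hat S_\zeta\delta]+\tilde O_p(rr_1)\|\zeta\| .
$$
Since $\delta\in\Pi$, (3) gives $|Q[\hat S_\zeta\delta]|=|Q[(\hat\Pi\hat S_\zeta)\delta]|\le\tilde O_p(r^2)(\zeta^\top\hat\Omega\zeta)^{1/2}$. Finally, $\zeta$ has $L+L^2$ entries and $\|\zeta\|^2\le L\zeta^\top\hat\Omega\zeta$. This proves the first claim.

Along a path, each of $\|\theta_t-\theta_0\|$, $\|\pi_t-\pi\|_{L^2(Q)}$, $\|g_t-g\|_{L^1}$, $\|F_t-F\|_\infty$ and $\|F_t'-f\|_\infty$ is $O_p(n^{-1/2})=O_p(r)$. Also $\pi_t\in\Pi$, while $\|F_t''\|_\infty$ and the total variation of $g_t$ stay bounded. The conclusions of Lemmas A.1 and A.2 therefore hold for the perturbed parameters by the triangle inequality, and the calculation above applies unchanged. $\square$

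Let $A_j=a_j$ for a known link and $A_j=a_j-\mathsf E[a_j\mid T]$ otherwise. Define $K_j$, $\Psi$, $\Gamma$ and $S_\zeta$ as in Step 4, with population quantities throughout. Then $\Gamma=\mathsf E[\Psi\psi W^\top]$. Call a fixed $\zeta$ *admissible* if it has finitely many nonzero entries and $S_\zeta\perp\Pi$.

**Lemma A.4.** *If $\zeta$ is admissible, then $\zeta^\top\hat\Gamma\to_p\zeta^\top\Gamma$ and $\zeta^\top\hat\Omega\zeta\to_p\mathsf E[(\zeta^\top\Psi)^2]$.*

**Proof.** By (A.1), (A.3) and Proposition 2, we have $\tau_0\to1$, $(\hat U,\hat W,\hat M_u)\to(U,W,M_u)$ and $(\hat T-T)/(Lr)\to0$ in measure.

*Instruments.* We show that $\tau\to1$ and $\hat A_j\to A_j$ in measure. Only the unknown link needs an argument. Let $S$ range over either all parts or all cells. Their common length $l$ tends to zero and is eventually at least $Lr/2$. For any fixed bounded $a(X)$,
$$
\sum_S\big|\hat P[\tau_0a1\{\hat T\in S\}]-P[a1\{T\in S\}]\big|=o_p(1). \tag{A.6}
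$$
To see this, first replace $\hat P$ by $\bar P$ and $\tau_0$ by one. Next replace $\hat T$ by $T$. This is permitted because $(\hat T-T)/l\to0$ in measure and, as $T$ has a density, $P(\operatorname{dist}(T,l\mathbb Z)\le\epsilon l)\to2\epsilon$ for small $\epsilon$. Finally replace $\bar P$ by $P$. The intervals meeting $[-K,K]$ contribute an expected error of at most $C\{(2K/l+2)/n\}^{1/2}\to0$, and the others at most $CP(|T|>K)$.

Apply (A.6) to the parts, with $a=1$. The histogram with heights $\hat P(\tau_0=1,\hat T\in S)/l$ converges in $L^1$, in probability, to the density $p_T$ of $T$. So do its translates by $jl$ for $|j|<2s$. The block containing a point is retained if all these translates lie in $[2s/L,2sL]$ at that point. Since $0<p_T(T)<\infty$ a.s., the discarded blocks have $p_T$-mass $o_p(1)$. By (A.6), $\tau\to1$ in measure.

Now use the cells. Let $\hat a$ be the fitted cell mean of $a_j$, and let $a^l$ be the mean of $a_j$ under $P$ given the cell of $T$. Applying (A.6) to $a_j$ and to $1$ gives $\hat P[\tau_0|\hat a(\hat T)-a^l(\hat T)|]=o_p(1)$. Also, $\hat T$ and $T$ share a cell outside a set of $\bar P$-mass $o_p(1)$. Lastly, $a^l(T)\to\mathsf E[a_j\mid T]$ in $L^1$, as one sees by approximating the limit with uniformly continuous functions of $T$. Hence $\hat A_j\to A_j$ in measure. Lemma A.2 now also gives $\hat F(\hat T)\to F(T)$ and $\hat f(\hat T)\to f(T)$ in measure.

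*Corrections.* Put $B=A_jf(T)M_u\lambda(U)$, with fitted version $\hat B$. Then $B$ is bounded, $\sup|\hat B|=O_p(1)$, and $\hat B\to B$ in measure. Moreover,
$$
K_j(z,d)=\mathsf E\Big[B\Big(\frac{1\{d\le D\}}U-\frac{1\{d>D\}}{1-U}\Big)\,\Big|\,Z=z\Big],
$$
and likewise for $\hat K_j$. If $U(z,d)$ and $\hat U(z,d)$ lie in $[\epsilon,1-\epsilon]$, then by monotonicity every denominator that occurs is at least $\epsilon$. At such points,
$$
|\hat K_j-K_j|\le O_p(\epsilon^{-2})\big\{P[|\hat B-B|+|\hat U-U|\mid Z=z]+\|\hat p(\cdot\mid z)-p(\cdot\mid z)\|_{L^1}\big\}.
$$
Hence $\hat K_j\to K_j$ in measure.

The same representation gives $|K_j|\le C|\log\lambda(U)|$ and $|\hat K_j|\le O_p(1)|\log\lambda(\hat U)|$. Under $\hat P$, the rank $\hat U$ is uniform. For functions of $X$ bounded by $\tilde O_p(1)$, passing between $\hat P$ and $\bar P$ costs $\tilde O_p(r_1)$. Thus $\bar P\hat K_j^4=O_p(1)$, and similarly $\bar P[\tau\|\hat W\|^2]=O_p(1)$. Uniform integrability yields $\bar P[(\hat\Psi_j-\Psi_j)^2]=o_p(1)$ and $\hat\Gamma_j\to_p\Gamma_j$. The product moments converge in $L^2(\bar P)$ because they are bounded and converge in measure.

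*Weight matrix.* The moments depend on $Y$ only where $\tau=1$, and $\bar P[\tau|\hat F(\hat T)-F(T)|]=\tilde O_p(r)$. Therefore, uniformly over all coefficient vectors,
$$
|(\hat P-\bar P)[(\zeta^\top\hat\Psi)^2]|\le\tilde O_p(r_1)\|\zeta\|^2. \tag{A.7}
$$
Thus the first term of (3) has the stated limit, and the third term vanishes.

For fixed $l$, integration by parts gives $|\hat Pc_l'(\hat V)-\mathsf Ec_l'(V)|\le\|c_l''\|_{L^1}\|\hat G-G\|_\infty$. Hence $\sup|\hat S_\zeta-S_\zeta|=O_p(r)$. By admissibility, $\|\hat\Pi S_\zeta\|_{L^2(Q)}$ is zero for unrestricted $\Pi$ and $O_p(n^{-1/2})$ for finite-dimensional $\Pi$. The second term of (3) is therefore $O_p(1/L)$. $\square$

**Lemma A.5.** *Each entry of $\varphi$ lies in the $L^2(P)$ closure of $\{\zeta^\top\Psi:\zeta\text{ admissible}\}$.*

**Proof.** We work in the Hilbert space of functions with conditional mean zero given $Z$. Since $\varphi\perp\mathcal H$, it suffices to show that any $\xi$ orthogonal to all admissible moments belongs to $\mathcal H$. As $Y$ is binary, we can write $\xi=\sigma(X)+\psi R(X)$.

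Let $b$ and $c$ belong to the spans of the $b_j$ and the $c_j$. Put $\sigma_1=\sigma-\mathsf E[\sigma\mid V]$ and $\sigma_b(V)=\mathsf E[b(Z)\sigma_1\mid V]$. The product $(b-\mathsf Eb)(c-\mathsf Ec)$ has inner product $\mathsf E[\sigma_bc]$ with $\xi$. It is admissible if $\mathsf Ec'=0$ or if $b-\mathsf Eb\perp\Pi$. The first alternative implies that, for some constant $t_b$,
$$
\mathsf E[\sigma_b(V)c(V)]=t_b\,\mathsf Ec'(V).
$$
By density, this holds for all $c\in C_c^1$.

Huber (1981, Chapter 4, Theorem 4.2) shows that $I=\sup(\mathsf Ec')^2/\mathsf Ec^2$, taken over $c\in C_c^1$ with $\mathsf Ec^2>0$. If $I=\infty$, every $t_b$ must therefore be zero, and so $\sigma_1=0$.

If $I<\infty$, then $\mathsf Ec'=\mathsf E[c\ell]$, so $\sigma_b=t_b\ell$. Hence $\sigma_1=q(Z)\ell(V)$, where $q=\mathsf E[\sigma_1\ell\mid Z]/I$ is centred and $t_b=\mathsf{cov}(b,q)$. If $\Pi$ has a finite basis $(\pi_i)$, the second alternative shows that $\mathsf{cov}(b,q)=0$ whenever all $\mathsf{cov}(b,\pi_i)$ vanish. The functional $\mathsf{cov}(\cdot,q)$ is thus a linear combination of the $\mathsf{cov}(\cdot,\pi_i)$, and $q\in\Pi$ by density. In all cases, $\sigma\in\mathcal T$.

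By Fubini's theorem, $\mathsf E[\sigma K_j]=\mathsf E[A_jf(T)M_u\mathcal I\sigma]$. Thus
$$
0=\mathsf E[\xi\Psi_j]=\mathsf E[A_jf(T)(R-M_u\mathcal I\sigma)]\quad\text{for all }j.
$$
The function $f(T)(R-M_u\mathcal I\sigma)$ is square integrable, by (A.2) and $f(T)^2\le w$. By density of the $a_j$, it is zero for a known link and a function of $T$ for an unknown link. Hence $\xi\in\mathcal H$. $\square$

**Proof of Proposition 4.** Fix $\mu$, and put $\hat\zeta=\hat\Omega^{-1}\hat\Gamma\hat\Sigma\mu$ and $\hat\varphi=\hat\zeta^\top\hat\Psi$. When $\hat\Gamma$ has full column rank, $\hat\zeta$ minimises $\zeta^\top\hat\Omega\zeta$ subject to $\hat\Gamma^\top\zeta=\mu$, and the minimum is $\mu^\top\hat\Sigma\mu$.

*Upper bound on the variance.* By Lemma A.5, there is a fixed matrix $B$ with admissible columns such that $B^\top\Psi$ is arbitrarily close to $\varphi$ in $L^2$. Then $B^\top\Gamma$ is arbitrarily close to $\mathsf E[\varphi\psi W^\top]$, which is the identity matrix. After renormalising $B$, we may assume equality. By Lemma A.4, $\hat\Gamma^\top B$ tends to the identity. With probability tending to one, $\hat\Gamma$ therefore has full column rank and $B(\hat\Gamma^\top B)^{-1}\mu$ is feasible. Its objective value tends to $\mathsf E[(\mu^\top B^\top\Psi)^2]$. Consequently,
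$$
\mu^\top\hat\Sigma\mu\le\mu^\top J^{-1}\mu+o_p(1). \tag{A.8}
$$
It follows from (3) and (A.7) that $\|\hat\zeta\|^2=O_p(L)$, $\sup|\hat\varphi|=\tilde O_p(1)$, and $\bar P\hat\varphi^2\le\mu^\top\hat\Sigma\mu+o_p(1)$.

*Convergence of $\hat\varphi$.* Take a path (A.4) with score $\xi$, and let $t=n^{-1/2}$. Applying Lemma A.3 to $\bar P_t$ and to $\bar P$ gives
$$
(\bar P_t-\bar P)\hat\varphi/t=\mu^\top\dot\theta+o_p(1).
$$
Let $m_t$ be the square root of the conditional density of $(D,Y)$ given $Z$. Then
$$
\frac{m_t^2-m_0^2}t=2m_0\frac{m_t-m_0}t+t\Big(\frac{m_t-m_0}t\Big)^2 .
$$
By Markov's inequality, the quadratic mean convergence $(m_t-m_0)/t\to\xi m_0/2$ also holds in probability when $Z\sim Q$. Since $\bar P\hat\varphi^2=O_p(1)$ and $t\sup|\hat\varphi|=o_p(1)$, we get $(\bar P_t-\bar P)\hat\varphi/t=\bar P[\hat\varphi\xi]+o_p(1)$. Therefore
$$
\bar P[\hat\varphi\xi]\to_p\mu^\top\dot\theta=\mathsf E[\mu^\top\varphi\,\xi].
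$$
The scores $\xi$ approximate $\mu^\top\varphi$ in $L^2$. By Cauchy–Schwarz and the law of large numbers, $\bar P[\hat\varphi\,\mu^\top\varphi]\to_p\mu^\top J^{-1}\mu$. Expanding the square gives
$$
0\le\bar P[(\hat\varphi-\mu^\top\varphi)^2]\le\mu^\top\hat\Sigma\mu-\mu^\top J^{-1}\mu+o_p(1).
$$
Together with (A.8), this yields $\mu^\top\hat\Sigma\mu\to_p\mu^\top J^{-1}\mu$ and $\bar P[(\hat\varphi-\mu^\top\varphi)^2]=o_p(1)$.

*Linear representation.* By Lemma A.3,
$$
\mu^\top(\hat\theta-\theta_0)=\mu^\top(\tilde\theta-\theta_0)+\mathbb P_n\hat\varphi=(\mathbb P_n-\bar P)\hat\varphi+o_p(n^{-1/2}).
$$
Given $\mathcal F_n$, the evaluation observations are independent. Thus $(\mathbb P_n-\bar P)(\hat\varphi-\mu^\top\varphi)$ has conditional mean zero and conditional variance $o_p(1/n)$. Since $\bar P\varphi=0$ and $\mu$ is arbitrary, $\hat\theta-\theta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$ and $\hat\Sigma\to_pJ^{-1}$.

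Averaging over the two splits and applying the central limit theorem gives the stated limits. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). $\square$

**Proof of Proposition 5.** Define
$$
\varphi_1=\Omega_1^{-1}\{\psi W-\rho_0k_0(U)+\rho_0q_0(Z)\ell(V)/I\},
$$
omitting the last term if $I=\infty$. Hardy's inequality shows that $k_0$ is square integrable and justifies Fubini's theorem below. We check that $\varphi_1\perp\mathcal H$.

For $\sigma=\sigma_0(V)$, Fubini's theorem gives $\mathsf E[wWM_u\mathcal I\sigma]=\rho_0\mathsf E[k_0\sigma_0]$, while $\mathsf E[q_0\ell\sigma_0]=0$ because $q_0$ is centred. For $\sigma=q\ell$, we have $M_u\mathcal I\sigma=-\rho_0\kappa q$. The three terms in braces then contribute $-\rho_0\mathsf E[q_0q]$, $0$ and $\rho_0\mathsf E[q_0q]$.

Also, $\mathsf E[\varphi_1\psi W^\top]$ is the identity. Hence $\varphi$ is the projection of $\varphi_1$ on $\mathcal H+\operatorname{span}(\psi W)$. The three terms of $\varphi_1$ are uncorrelated, so
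$$
J^{-1}\preceq\mathsf{var}[\varphi_1]=\Omega_1^{-1}\Big\{\Omega_1+\rho_0^2\Omega_2+\frac{\rho_0^2\,\Omega_3}{I\,\mathsf{var}[V]}\Big\}\Omega_1^{-1}.
$$
This is the first inequality. If $I<\infty$, then $\mathsf E[V\ell(V)]=1$. Cauchy–Schwarz gives $I\,\mathsf{var}[V]\ge1$, with equality only if $\ell$ is linear, that is, only if $V$ is normal.

Finally, let $Z_1$ be a nonconstant entry of $Z$, and choose $\mu$ with $\mu^\top W=Z_1-\mathsf EZ_1\in\Pi$. Then $\mathsf E[(\mu^\top q_0)(\mu^\top W)]=\mathsf E[w\kappa(\mu^\top W)^2]>0$, so $\Omega_3\ne0$. $\square$
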